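\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\FF}{\mathbb{F}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\id}{\mathrm{Id}}
\DeclareMathOperator{\MR}{MR}
\DeclareMathOperator{\aMR}{\widetilde{MR}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\stack}{stack}

\title{Asymptotic Min-Ranks Are Dense in $[4,\infty)$\\ in Characteristic Zero}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bri\"et, Christandl, Leigh, Shpilka and Zuiddam proved that the asymptotic rank, subrank and slice rank of order-three tensors with coefficients in a fixed finite set have no accumulation points. Their proof uses a fourth parameter, the min-rank, which is the smallest rank of a nonzero matrix in the span of the slices. Over the complex numbers this is the minimum output rank of a quantum channel.

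We show that the asymptotic min-rank behaves in the opposite way. Over any field of characteristic zero, its values on order-three tensors with coefficients in $\{0,1\}$ are dense in $[4,\infty)$. The same holds, with another finite set of coefficients, over any field of characteristic $p$ that is not algebraic over $\FF_p$. The tensors can be chosen with arbitrarily large min-rank.

The main ingredient is an explicit construction over these fields. For all $r$ and $N$ we give $N$ matrix subspaces, each of asymptotic min-rank at least $r$, whose tensor product contains a nonzero matrix of rank at most $2^r4^N$. The lower bound for each subspace is proved by reduction modulo a prime, with a different prime for each subspace.
\end{abstract}

\section{Introduction}

An integer-valued tensor parameter $F$ has an asymptotic version $\lim_{n\to\infty}F(T^{\boxtimes n})^{1/n}$, whenever this limit exists. Such limits govern the complexity of matrix multiplication, rates of entanglement transformations and bounds in additive combinatorics. They need not be integers and are usually hard to compute, so it is natural to ask which real numbers occur.

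For order-three tensors, a series of results says that few numbers occur. Bri\"et, Christandl, Leigh, Shpilka and Zuiddam \cite{BCLSZ} proved that, over any finite set of coefficients, the values of the asymptotic rank, the asymptotic subrank and the asymptotic slice rank form discrete sets. One may wonder whether every natural asymptotic rank of order-three tensors is this rigid. In this paper we show that a parameter from the proof of that theorem is not. In characteristic zero, and with coefficients $0$ and $1$ only, every real number $x\geq4$ is an accumulation point of the asymptotic min-rank.

We first describe this parameter and earlier work, and then state the results.

\subsubsection*{Min-rank and asymptotic min-rank}

The \emph{min-rank} $\MR(\cA)$ of a nonzero matrix subspace $\cA$ is the smallest rank of a nonzero element of $\cA$. The tensor product $\cA\otimes\cB$ is the span of the Kronecker products $A\otimes B$ with $A\in\cA$ and $B\in\cB$. Since min-rank is sub-multiplicative, Fekete's lemma shows that the \emph{asymptotic min-rank}
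\[
\aMR(\cA)=\lim_{n\to\infty}\MR(\cA^{\otimes n})^{1/n}=\inf_{n\geq1}\MR(\cA^{\otimes n})^{1/n}
\]
exists. For a nonzero order-three tensor $T$, we write $\MR(T)$ and $\aMR(T)$ for these parameters of the span of its $3$-slices. Then $\aMR(T)=\lim_n\MR(T^{\boxtimes n})^{1/n}$.

In \cite{BCLSZ}, lower bounds on the min-rank of tensor powers are the key step in proving that narrow concise tensors have maximal asymptotic subrank. It is shown there that min-rank is multiplicative when one factor consists of diagonal matrices, and an example over the reals shows that some hypothesis is needed \cite[Section~3.1.3]{BCLSZ}.

In quantum information, a subspace $\cA\subseteq\CC^{n_1}\otimes\CC^{n_2}$ defines a channel with input space $\cA$, by tracing out the first factor. Every channel arises in this way. The smallest rank of an output state is $\MR(\cA)$, so $\log_2\MR(\cA)$ is the minimum output R\'enyi entropy of order zero, and $\log_2\aMR(\cA)$ is its regularization.

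\subsubsection*{Previous work}

\emph{Values of asymptotic ranks.} Gaps between the smallest values of the asymptotic subrank and slice rank were found in \cite{Str88,CD,CGZ}. Blatter, Draisma and Rupniewski \cite{BDR} showed that asymptotic parameters of complex tensors that are invariant under field automorphisms take countably many values. After the discreteness theorem of \cite{BCLSZ}, Christandl, Hoeberechts, Nieuwboer, Vrana and Zuiddam \cite{CHNVZ} proved that the values of the asymptotic rank are well-ordered over every field.

\emph{Min-rank of tensor products.} Cubitt, Harrow, Leung, Montanaro and Winter \cite{CHLMW} showed that min-rank is not multiplicative over $\CC$. They found two subspaces of min-rank $r$ whose product has min-rank at most $r^2-1$. Additivity of the minimum output R\'enyi entropy is now known to fail at every order \cite{LLNW}. Zhen, Zhu, Chen and Wang \cite{ZZCW} obtained a two-copy violation of almost one bit at all orders simultaneously, which for min-rank is a factor of almost two. For orders above one, Montanaro \cite{Mon} raised the question of weak multiplicativity: is the regularized entropy always at least a fixed fraction of the one-copy entropy?

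\subsubsection*{New results}

Over any field that is not algebraic over a finite field, we prove the following.
\begin{itemize}
\item The values of the asymptotic min-rank are dense in $[4,\infty)$, already for a fixed finite set of coefficients.
\item The asymptotic min-rank can lie in any prescribed open subinterval of $[4,\infty)$ while the min-rank is arbitrarily large.
\item A product of $N$ subspaces can have min-rank at most $(4+\varepsilon)^N$, even though every factor has arbitrarily large \emph{asymptotic} min-rank. Here $N$ is large in terms of $\varepsilon$ and the bound on the factors.
\end{itemize}

\subsection{Density of the asymptotic min-rank}

Throughout, $\FF$ is a field that is not algebraic over a finite field. We fix a subring $\Lambda\subseteq\FF$ and a finite set $\Sigma\subseteq\Lambda$ as follows.
\begin{itemize}
\item If $\FF$ has characteristic zero, then $\Lambda=\ZZ$ and $\Sigma=\{0,1\}$.
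\item If $\FF$ has characteristic $p$, then we choose $\tau\in\FF$ transcendental over $\FF_p$, and put $\Lambda=\FF_p[\tau]$ and $\Sigma=\FF_p\cup\{\tau\}$.
\end{itemize}

\begin{theorem}\label{th:dense}
Let $\FF$ be a field that is not algebraic over a finite field. Every nonempty open subinterval of $[4,\infty)$ contains the asymptotic min-rank of an order-three tensor over $\FF$ with coefficients in $\Sigma$.
\end{theorem}

Thus the set of values is neither discrete nor well-ordered. On the same class of tensors, the asymptotic rank, subrank and slice rank are all discrete \cite{BCLSZ}.

We prove a more precise statement, in which any finite number of powers can be made to suggest a different answer.

\begin{theorem}\label{th:strong}
Let $\FF$ be a field that is not algebraic over a finite field. Let $4\leq x<y$ be real numbers, and let $R\geq y$ and $n_0\geq1$ be integers. There is an order-three tensor $T$ over $\FF$ with coefficients in $\Sigma$ such that
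\[
\MR(T^{\boxtimes n})=R^n\quad\text{for all } 1\leq n\leq n_0,
\qquad\text{and}\qquad
x<\aMR(T)<y.
\]
\end{theorem}

In particular, over these fields no unbounded function of the min-rank is a lower bound on the asymptotic min-rank. Taking $\FF=\CC$ and passing to logarithms gives the following, which rules out weak multiplicativity at order zero.

\begin{corollary}
Let $2\leq a<b$ and $H$ be real numbers. There is a finite-dimensional quantum channel whose minimum output R\'enyi entropy of order zero is at least $H$ bits, while the regularization of this entropy lies strictly between $a$ and $b$ bits.
\end{corollary}

\subsection{Products of small min-rank}

The density theorem rests on the following construction.

\begin{theorem}\label{th:product}
Let $\FF$ be a field that is not algebraic over a finite field, and let $N\geq2$ and $r\geq1$. There are nonzero matrix subspaces $\cA_1,\dots,\cA_N$ over $\FF$, spanned by explicit matrices with entries in $\Lambda$ and with $N+r-1$ columns, such that
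\begin{enumerate}[\upshape(i)]
\item $\MR(\cA_i^{\otimes n})\geq r^n$ for all $i\in[N]$ and $n\geq1$;
\item $\displaystyle\MR(\cA_1\otimes\cdots\otimes\cA_N)\leq\binom{2N+r-2}{N}\leq2^r4^N$.
\end{enumerate}
\end{theorem}

All $N$ subspaces encode multiplication by the same $N+r-1$ polynomials. Because polynomials commute, the product contains a matrix in which the column $(j_1,\dots,j_N)$ depends only on the multiset $\{j_1,\dots,j_N\}$. This gives (ii). For (i) we choose the polynomials so that $\cA_i$ has a triangular structure modulo a prime $\pi_i$. That structure bounds every power of $\cA_i$. It does not bound products of different $\cA_i$ in the same way, because the primes differ.

To obtain density, we stack the $\cA_i$ into one subspace, which has asymptotic min-rank at most $4\cdot2^{r/N}$. By (i), a low-rank element of a power of the stack can use each $\cA_i$ in only a small fraction of its factors. Doubling all ranks in a single $\cA_i$ therefore changes the asymptotic min-rank only slightly, and repeating this step moves it to infinity in small increments.

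\subsection{What remains open}

Our results do not decide whether the asymptotic rank or the asymptotic subrank is discrete over $\CC$, which \cite{BCLSZ} left open. The formats of our tensors grow with the required precision, so we also do not show that the asymptotic min-rank takes infinitely many values in one format. Two further questions concern the restrictions in Theorem~\ref{th:dense}.

\begin{problem}
Which values does the asymptotic min-rank take between $1$ and $4$? In particular, does it take a value strictly between $1$ and $2$?
\end{problem}

\begin{problem}
Is the asymptotic min-rank discrete over a finite field? Our lower bound needs nontrivial valuations, and a finite field has none.
\end{problem}

\subsection{Preliminaries on matrix subspaces}

Everything in this subsection holds over any field. All matrix subspaces are assumed to be nonzero. We write $\cI_q$ for the span of the $q\times q$ identity matrix $\id_q$, and we put $\cA^{\otimes0}=\cI_1$. Reordering the factors of a tensor product only permutes rows and columns, so it does not affect min-rank.

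\begin{lemma}\label{lem:basic}
For all matrix subspaces $\cA$ and $\cB$ and all $q\geq1$,
\[
\max\{\MR(\cA),\MR(\cB)\}\leq\MR(\cA\otimes\cB)\leq\MR(\cA)\MR(\cB)
\quad\text{and}\quad
\MR(\cA\otimes\cI_q)=q\MR(\cA).
\]
\end{lemma}
\begin{proof}
A nonzero element of $\cA\otimes\cB$ is a block matrix whose blocks lie in $\cB$, and some block is nonzero. So its rank is at least $\MR(\cB)$, and by symmetry at least $\MR(\cA)$. The other two claims follow from $\rank(A\otimes B)=\rank(A)\rank(B)$, since every element of $\cA\otimes\cI_q$ has the form $A\otimes\id_q$.
\end{proof}

Given subspaces $\cA_1,\dots,\cA_N$, add zero columns so that they all have the same number of columns. We let $\stack(\cA_1,\dots,\cA_N)$ be the subspace of all matrices obtained by writing $A_1\in\cA_1,\dots,A_N\in\cA_N$ below one another, with the $A_i$ chosen independently. The next lemma is a version of the direct sum construction for channels of Fukuda and Wolf \cite{FW}.

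\begin{lemma}\label{lem:stack}
For $\cB=\stack(\cA_1,\dots,\cA_N)$ and $n\geq1$,
\[
\MR(\cB^{\otimes n})=\min_{\nu_1+\cdots+\nu_N=n}\MR\bigl(\cA_1^{\otimes\nu_1}\otimes\cdots\otimes\cA_N^{\otimes\nu_N}\bigr),
\]
where the $\nu_i$ are nonnegative integers.
\end{lemma}
\begin{proof}
The rank of a stacked matrix is at least the rank of each of its parts, with equality if the other parts vanish. Hence the min-rank of a stack is the smallest min-rank of its members. Up to the order of the rows, $\cB^{\otimes n}$ is the stack of the subspaces $\cA_{i_1}\otimes\cdots\otimes\cA_{i_n}$ for $(i_1,\dots,i_n)\in[N]^n$.
\end{proof}

\section{Lower bounds on asymptotic min-rank via reduction modulo a prime}\label{sec:lower}

In this section we define the subspaces of Theorem~\ref{th:product} and prove part~(i).

\subsection{The subspaces}

Fix $N\geq2$ and $r\geq1$, and put
\[
m=N+r-1,\qquad d=m-1,\qquad b=Nmd.
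\]
Choose distinct elements $\alpha_1,\dots,\alpha_m\in\Lambda$. The ring $\Lambda$ is a principal ideal domain with infinitely many prime ideals. So we can choose pairwise non-associate primes $\pi_1,\dots,\pi_N\in\Lambda$, none of which divides $\alpha_j-\alpha_{j'}$ for any $j\neq j'$. Let $c_i=\prod_{\ell\neq i}\pi_\ell$. For $j\in[m]$ define
\begin{equation}\label{eq:y}
y_j=\sum_{i=1}^N c_i\,t_i^{\,j-1}\prod_{\ell\neq i}(t_\ell-\alpha_j)^d\ \in\ \Lambda[t_1,\dots,t_N].
\end{equation}
Each $y_j$ has degree at most $d$ in each variable.

For $s\in\ZZ^N$ we write $t^s=t_1^{s_1}\cdots t_N^{s_N}$, and $[t^s]f$ denotes the coefficient of $t^s$ in a Laurent polynomial $f$. For $i\in[N]$ define two finite sets of exponents:
\begin{align*}
S_i&=\{s\in\ZZ^N:\ -b\leq s_i\leq-1,\ \text{and } 0\leq s_\ell<md\text{ for all }\ell\neq i\},\\
U_i&=\{u\in\ZZ^N:\ -b-d\leq u_i\leq-1,\ \text{and } 0\leq u_\ell<(m-1)d\text{ for all }\ell\neq i\}.
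\end{align*}
For $s\in S_i$, let $M_{i,s}$ be the matrix with rows indexed by $U_i$, columns indexed by $[m]$, and entries
\[
(M_{i,s})_{u,j}=[t^s]\,(t^uy_j)\in\Lambda.
\]
We let $\cA_i$ be the $\FF$-span of the matrices $M_{i,s}$ for $s\in S_i$.

\subsection{Super-multiplicativity modulo a prime}

Modulo $\pi_i$, only the $i$th summand of \eqref{eq:y} survives. We use this to find a block triangular submatrix. The argument extends the diagonal case treated in \cite[Section~3.1.3]{BCLSZ}. Bounding rank by looking at an extreme nonzero diagonal is also the method of \cite{CMW}.

\begin{lemma}\label{lem:triangular}
Let $i\in[N]$, let $\KK$ be a field containing $\Lambda/(\pi_i)$, and let $\overline M_{i,s}$ be the reduction of $M_{i,s}$ modulo $\pi_i$. Let $\cB$ be a matrix subspace over $\KK$, and let $B_s\in\cB$ for $s\in S_i$ be not all zero. Then
\[
\rank\Bigl(\sum_{s\in S_i}\overline M_{i,s}\otimes B_s\Bigr)\geq r\MR(\cB).
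\]
\end{lemma}
\begin{proof}
We compute over $\KK$. There the $\alpha_j$ are distinct, $c_i\neq0$, and $c_\ell=0$ for $\ell\neq i$. Hence
\[
y_j=c_i\,t_i^{\,j-1}h_j,\qquad\text{where } h_j=\prod_{\ell\neq i}(t_\ell-\alpha_j)^d.
\]
Let $\xi$ be the linear map from Laurent polynomials to $\cB$ with $\xi(t^s)=B_s$ for $s\in S_i$ and $\xi(t^s)=0$ otherwise. The matrix $M=\sum_s\overline M_{i,s}\otimes B_s$ is a block matrix, and its block in position $(u,j)\in U_i\times[m]$ is $\xi(t^uy_j)$. Let
\[
e=\max\{s_i: s\in S_i,\ B_s\neq0\}.
\]

We first find a polynomial that is detected by $\xi$ and is divisible by many of the $h_j$. For $k\in[m]$, let $C_k$ be the space of univariate polynomials in $z$ of degree less than $md$ that are divisible by $(z-\alpha_j)^d$ for every $j\neq k$. By the Chinese remainder theorem, $C_1\oplus\cdots\oplus C_m$ is the space of all polynomials of degree less than $md$. Therefore the products
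\[
f=\prod_{\ell\neq i}f_\ell(t_\ell),\qquad f_\ell\in C_{k_\ell},\quad k_\ell\in[m],
\]
span the polynomials in the variables $t_\ell$, $\ell\neq i$, that have degree less than $md$ in each variable. By the definition of $e$, one of these products satisfies $\xi(t_i^ef)\neq0$. Fix it, and let
\[
J=[m]\setminus\{k_\ell:\ell\neq i\}.
\]
Then $|J|\geq m-(N-1)=r$, and $h_j$ divides $f$ for every $j\in J$.

For $j\in J$ put
\[
x_j=t_i^{\,e-j+1}\,f/h_j.
\]
We have $-b-d\leq e-j+1\leq-1$, and $f/h_j$ has degree less than $(m-1)d$ in each variable. So $x_j$ is a linear combination of the monomials $t^u$ with $u\in U_i$. Take the corresponding linear combinations of the block rows of $M$, and keep the block columns in $J$. This produces a block matrix $M'$ with $\rank(M')\leq\rank(M)$, whose block in position $(j,j')\in J\times J$ is
\[
\xi(x_jy_{j'})=c_i\,\xi\bigl(t_i^{\,e+j'-j}\,(f/h_j)\,h_{j'}\bigr).
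\]
For $j'>j$ this block is zero, by the maximality of $e$. For $j'=j$ it equals $c_i\,\xi(t_i^ef)$, a nonzero element of $\cB$. Thus $M'$ is block triangular with at least $r$ diagonal blocks, each of rank at least $\MR(\cB)$.
\end{proof}

\subsection{Lifting the bound}

We return to $\FF$ by a standard specialization argument. It uses Chevalley's theorem \cite[Theorem~10.2]{Mat}: if $\mathfrak p$ is a prime ideal of a subring $\Lambda$ of a field $\FF$, then there is a valuation ring $\mathcal O$ of $\FF$ that contains $\Lambda$ and whose maximal ideal $\mathfrak m$ satisfies $\mathfrak m\cap\Lambda=\mathfrak p$.

\begin{lemma}\label{lem:lift}
Let $M_1,\dots,M_c$ be matrices over $\Lambda$ of the same size, let $\pi\in\Lambda$ be prime, and let $q\geq1$. Suppose that, over every field containing $\Lambda/(\pi)$, every nontrivial linear combination of the reductions of $M_1,\dots,M_c$ has rank at least $q$. Then every nontrivial $\FF$-linear combination of $M_1,\dots,M_c$ has rank at least $q$.
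\end{lemma}
\begin{proof}
Let $\mathcal O$ and $\mathfrak m$ be given by Chevalley's theorem for $\mathfrak p=(\pi)$. Consider $M=\sum_k\lambda_kM_k$ with $\lambda_k\in\FF$ not all zero. After dividing by a coefficient of smallest valuation, all $\lambda_k$ lie in $\mathcal O$ and one of them is $1$. Modulo $\mathfrak m$ we obtain a nontrivial combination over the field $\mathcal O/\mathfrak m$, which contains $\Lambda/(\pi)$. It has a nonzero $q\times q$ minor, so the same minor of $M$ is nonzero.
\end{proof}

\begin{lemma}\label{lem:lower}
For every $i\in[N]$, the matrices $M_{i,s}$ for $s\in S_i$ are linearly independent over $\FF$, and $\MR(\cA_i^{\otimes n})\geq r^n$ for all $n\geq1$.
\end{lemma}
\begin{proof}
Let $\KK$ be any field containing $\Lambda/(\pi_i)$, and let $\overline\cA_i$ be the $\KK$-span of the $\overline M_{i,s}$. Lemma~\ref{lem:triangular} with $\cB=\cI_1$ shows that these matrices are linearly independent. The same lemma with $\cB=\overline\cA_i^{\,\otimes(n-1)}$ shows, by induction on $n$, that $\MR(\overline\cA_i^{\,\otimes n})\geq r^n$. Hence every nontrivial $\KK$-linear combination of the matrices $\overline M_{i,s^1}\otimes\cdots\otimes\overline M_{i,s^n}$, for $s^1,\dots,s^n\in S_i$, has rank at least $r^n$. Lemma~\ref{lem:lift} gives the same statement over $\FF$. Its case $n=1$ includes linear independence.
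\end{proof}

\section{Upper bound on the min-rank of the product}\label{sec:upper}

We now exhibit a low-rank element of $\cA_1\otimes\cdots\otimes\cA_N$. Write $\mathbf 1=(1,\dots,1)\in\ZZ^N$ and define
\begin{equation}\label{eq:psi}
\Psi=\sum_{\substack{s^1\in S_1,\ \dots,\ s^N\in S_N\\ s^1+\cdots+s^N=-\mathbf 1}}M_{1,s^1}\otimes\cdots\otimes M_{N,s^N}.
\end{equation}

\begin{lemma}\label{lem:residue}
The entry of $\Psi$ in row $(u^1,\dots,u^N)\in U_1\times\cdots\times U_N$ and column $(j_1,\dots,j_N)\in[m]^N$ equals
\[
[t^{-\mathbf 1}]\bigl(t^{u^1+\cdots+u^N}\,y_{j_1}\cdots y_{j_N}\bigr).
\]
\end{lemma}
\begin{proof}
Expanding the product, this coefficient equals
\[
\sum_{\substack{s^1,\dots,s^N\in\ZZ^N\\ s^1+\cdots+s^N=-\mathbf 1}}\ \prod_{i=1}^N\,[t^{s^i}]\bigl(t^{u^i}y_{j_i}\bigr).
\]
The entry of $\Psi$ is the same sum, restricted to the terms with $s^i\in S_i$ for all $i$. So it suffices to show that every nonzero term satisfies this restriction.

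Consider a nonzero term and let $\ell\neq i$. We have $0\leq u^i_\ell<(m-1)d$, and $y_{j_i}$ is a polynomial of degree at most $d$ in $t_\ell$. Hence $0\leq s^i_\ell<md$. Using this for all pairs of distinct indices, the $i$th coordinate of the equation $s^1+\cdots+s^N=-\mathbf 1$ gives
\[
-1\ \geq\ s^i_i=-1-\sum_{\ell\neq i}s^\ell_i\ \geq\ -1-(N-1)(md-1)\ \geq\ -b.
\]
Thus $s^i\in S_i$ for every $i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:product}]
Part (i) is Lemma~\ref{lem:lower}. By that lemma, the summands in \eqref{eq:psi} are linearly independent. There is at least one summand, obtained by taking $s^i$ to be minus the $i$th standard basis vector. So $\Psi\neq0$.

By Lemma~\ref{lem:residue}, the column $(j_1,\dots,j_N)$ of $\Psi$ depends only on the product $y_{j_1}\cdots y_{j_N}$, and hence only on the multiset $\{j_1,\dots,j_N\}$. Counting multisets of size $N$ from $[m]$ gives
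\[
\rank(\Psi)\leq\binom{m+N-1}{N}=\binom{2N+r-2}{N}\leq2^r4^N.\qedhere
\]
\end{proof}

\begin{remark}
The construction has a geometric origin, which the proofs do not need. The monomials $t^u$ with $u\in U_i$ form a basis of $H^1$ of a line bundle on $(\mathbb P^1)^N$ that is negative in the $i$th direction only, and $\Psi$ is a cup product followed by a residue. Such line bundles also underlie the supernatural bundles of Eisenbud and Schreyer \cite{ES}. Commutation is used to lower the rank of a two-copy output in \cite{ZZCW}, there in direct products of free groups.
\end{remark}

\section{Density of the asymptotic min-rank}\label{sec:density}

We first give a general condition under which the asymptotic min-rank can be placed in a short interval. Then we reduce the coefficients to the finite set $\Sigma$, and finally we combine these steps with Theorem~\ref{th:product}.

\subsection{General sufficient condition for approximating a value}

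\begin{lemma}\label{lem:steps}
Let $x\geq1$ and $\delta>0$. Let $\cA_1,\dots,\cA_N$ be matrix subspaces over any field such that
\begin{enumerate}[\upshape(i)]
\item $\aMR(\cA_i)^\delta>x$ for every $i\in[N]$;
\item $\MR(\cA_1\otimes\cdots\otimes\cA_N)\leq x^N$.
\end{enumerate}
For $k\in\ZZ_{\geq0}^N$ let
\[
\cB_k=\stack\bigl(\cA_1\otimes\cI_{2^{k_1}},\ \dots,\ \cA_N\otimes\cI_{2^{k_N}}\bigr).
\]
Then there is a $k$ such that $x<\aMR(\cB_k)\leq2^\delta x$.
\end{lemma}
\begin{proof}
For $\nu\in\ZZ_{\geq0}^N$ write $|\nu|=\sum_i\nu_i$ and $\mu(\nu)=\MR(\cA_1^{\otimes\nu_1}\otimes\cdots\otimes\cA_N^{\otimes\nu_N})$. Lemmas~\ref{lem:basic} and~\ref{lem:stack} give
\begin{equation}\label{eq:inf}
v(k):=\aMR(\cB_k)=\inf_{\nu\neq0}\ \bigl(2^{k\cdot\nu}\mu(\nu)\bigr)^{1/|\nu|}.
\end{equation}
Taking $\nu=\mathbf 1$ and using (ii), we get $v(0)\leq x$. On the other hand, $v(K\mathbf 1)\geq2^K>x$ for large $K$. Walk from $0$ to $K\mathbf 1$ by increasing one coordinate by one at a time. At some step, from $k$ to $k'$ say, we have
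\[
v(k)\leq x<v(k').
\]
It remains to show that $v(k')\leq2^\delta x$.

Let $i$ be the coordinate that was increased, and put $\rho=\aMR(\cA_i)$. By (i) we have $\rho^\delta>x$, and in particular $\rho>1$. Take any $x'$ with $x<x'<\rho^\delta$. By \eqref{eq:inf} there is a $\nu\neq0$ with $2^{k\cdot\nu}\mu(\nu)\leq(x')^{|\nu|}$. Lemma~\ref{lem:basic} then gives
\[
\rho^{\nu_i}\leq\MR(\cA_i^{\otimes\nu_i})\leq\mu(\nu)\leq(x')^{|\nu|}\leq\rho^{\delta|\nu|},
\]
so $\nu_i\leq\delta|\nu|$. Using the same $\nu$ in \eqref{eq:inf} for $k'$, we find
\[
v(k')\leq\bigl(2^{\nu_i}\,2^{k\cdot\nu}\mu(\nu)\bigr)^{1/|\nu|}\leq2^\delta x'.
\]
Now let $x'$ decrease to $x$.
\end{proof}

\subsection{Reduction to a finite set of coefficients}

\begin{lemma}\label{lem:coeff}
Let $\cA$ be a matrix subspace over $\FF$ spanned by matrices with entries in $\Lambda$. There is a subspace $\cA'$ spanned by matrices with entries in $\Sigma$ such that $\MR((\cA')^{\otimes n})=\MR(\cA^{\otimes n})$ for all $n\geq1$.
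\end{lemma}
\begin{proof}
Let $A_1,\dots,A_c$ be matrices over $\Lambda$ that span $\cA$, and let $q$ be their number of columns. For a large even $L$ we choose a vector $w\in\Lambda^L$ and a matrix $G\in\Sigma^{(L-1)\times L}$ as follows.
\begin{itemize}
\item If $\Lambda=\ZZ$, then $w=(1,-1,\dots,1,-1)$ and $(Gz)_\ell=z_\ell+z_{\ell+1}$.
\item If $\Lambda=\FF_p[\tau]$, then $w=(1,\tau,\dots,\tau^{L-1})$ and $(Gz)_\ell=\tau z_\ell-z_{\ell+1}$.
\end{itemize}
In both cases $G:\FF^L\to\FF^{L-1}$ is surjective with kernel $\FF w$. If $L$ is large enough, every entry of every $A_k$ has the form $\sum_\ell\sigma_\ell w_\ell$ with $\sigma_\ell\in\Sigma$. So we can write $A_k=\sum_\ell w_\ell A_{k,\ell}$, where the matrices $A_{k,\ell}$ have entries in $\Sigma$.

For $z=(z^1,\dots,z^c)\in(\FF^L)^c$, let $A'(z)$ be the matrix that has $\sum_{k,\ell}z^k_\ell A_{k,\ell}$ at the top and, below it, the matrices $(Gz^k)_\ell\,\id_q$ for all $k\in[c]$ and $\ell\in[L-1]$. Let $\cA'$ be the image of the linear map $z\mapsto A'(z)$. The images of the standard basis vectors have entries in $\Sigma$.

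Fix a complement $W$ of $\FF w$ in $\FF^L$, and write $z^k=\lambda_kw+\hat z^k$ with $\hat z^k\in W$. The numbers $\lambda_k$ and $\gamma_{k,\ell}=(Gz^k)_\ell$ together form a system of linear coordinates on $(\FF^L)^c$. In these coordinates the top part of $A'(z)$ is
\[
\sum_k\lambda_kA_k+\sum_{k,\ell}\gamma_{k,\ell}D_{k,\ell}
\]
for some fixed matrices $D_{k,\ell}$. For each $(k,\ell)$, subtract $D_{k,\ell}$ times the part $\gamma_{k,\ell}\id_q$ from the top part. This is an invertible row operation that does not depend on $z$, and it turns $\cA'$ into $\stack(\cA,\cI_q,\dots,\cI_q)$. By Lemmas~\ref{lem:basic} and~\ref{lem:stack},
\[
\MR((\cA')^{\otimes n})=\min_{0\leq j\leq n}q^{n-j}\MR(\cA^{\otimes j}).
\]
Since $\MR(\cA)\leq q$ and min-rank is sub-multiplicative, the minimum is attained at $j=n$.
\end{proof}

\subsection{Proof of the density theorem}

\begin{proof}[Proof of Theorems~\ref{th:dense} and~\ref{th:strong}]
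It suffices to prove Theorem~\ref{th:strong}. Choose $x_0$ and $\delta>0$ with $x<x_0<2^\delta x_0<y$. Then choose an integer $r\geq R^{n_0}$ with $r^\delta>x_0$. Since $x_0>4$, there is an $N\geq2$ with $2^r4^N\leq x_0^N$.

The subspaces $\cA_1,\dots,\cA_N$ of Theorem~\ref{th:product} satisfy the hypotheses of Lemma~\ref{lem:steps} for $x_0$ and $\delta$. We obtain a subspace $\cB$, spanned by matrices over $\Lambda$, with
\[
x<\aMR(\cB)<y.
\]
By Lemmas~\ref{lem:basic} and~\ref{lem:stack}, we also have $\MR(\cB^{\otimes j})\geq\MR(\cB)\geq r\geq R^{n_0}$ for all $j\geq1$.

Let $\cA=\stack(\cB,\cI_R)$. The same two lemmas give
\[
\MR(\cA^{\otimes n})=\min_{0\leq j\leq n}R^{n-j}\MR(\cB^{\otimes j}).
\]
For $n\leq n_0$, every term with $j\geq1$ is at least $R^{n_0}$, so the minimum is $R^n$. For general $n$, every term is at least $\aMR(\cB)^n$, because $R\geq y>\aMR(\cB)$. Together with the term $j=n$, this shows that $\aMR(\cA)=\aMR(\cB)$.

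Finally, apply Lemma~\ref{lem:coeff} to $\cA$, and let $T$ be the tensor whose $3$-slices are the resulting matrices with entries in $\Sigma$. Then $\MR(T^{\boxtimes n})=\MR(\cA^{\otimes n})$ for all $n$, so $T$ has the required properties.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BDR} A.~Blatter, J.~Draisma and F.~Rupniewski. Countably many asymptotic tensor ranks. arXiv:2212.12219.

\bibitem{BCLSZ} J.~Bri\"et, M.~Christandl, I.~Leigh, A.~Shpilka and J.~Zuiddam. Discreteness of asymptotic tensor ranks. \emph{Discrete Analysis} 2025:15. arXiv:2306.01718.

\bibitem{CGZ} M.~Christandl, F.~Gesmundo and J.~Zuiddam. A gap in the subrank of tensors. arXiv:2212.01668.

\bibitem{CHNVZ} M.~Christandl, K.~Hoeberechts, H.~Nieuwboer, P.~Vrana and J.~Zuiddam. Asymptotic tensor rank is characterized by polynomials. arXiv:2411.15789.

\bibitem{CD} S.~Costa and M.~Dalai. A gap in the slice rank of $k$-tensors. \emph{J. Combin. Theory Ser. A} 177 (2021), 105335.

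\bibitem{CHLMW} T.~Cubitt, A.~W. Harrow, D.~Leung, A.~Montanaro and A.~Winter. Counterexamples to additivity of minimum output $p$-R\'enyi entropy for $p$ close to $0$. \emph{Comm. Math. Phys.} 284 (2008), 281--290.

\bibitem{CMW} T.~Cubitt, A.~Montanaro and A.~Winter. On the dimension of subspaces with bounded Schmidt rank. \emph{J. Math. Phys.} 49 (2008), 022107.

\bibitem{ES} D.~Eisenbud and F.-O. Schreyer. Betti numbers of graded modules and cohomology of vector bundles. \emph{J. Amer. Math. Soc.} 22 (2009), 859--888.

\bibitem{FW} M.~Fukuda and M.~M. Wolf. Simplifying additivity problems using direct sum constructions. \emph{J. Math. Phys.} 48 (2007), 072101.

\bibitem{LLNW} D.~Leung, B.~Lovitz, I.~Nechita and P.~Wu. Counterexamples to additivity of minimum output $p$-R\'enyi entropy of quantum channels for all $p\geq0$. arXiv:2607.15210.

\bibitem{Mat} H.~Matsumura. \emph{Commutative Ring Theory}. Cambridge University Press, 1986.

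\bibitem{Mon} A.~Montanaro. Weak multiplicativity for random quantum channels. \emph{Comm. Math. Phys.} 319 (2013), 535--555.

\bibitem{Str88} V.~Strassen. The asymptotic spectrum of tensors. \emph{J. Reine Angew. Math.} 384 (1988), 102--152.

\bibitem{ZZCW} G.~Zhen, C.~Zhu, R.~Chen and X.~Wang. Almost one bit violation of minimum-output R\'enyi entropy additivity simultaneously at all orders. arXiv:2609.18747.

\end{thebibliography}

\end{document}
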